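\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\tth{\tilde{\theta}}
\def\hth{\hat{\theta}}
\def\ii{\mathrm{i}}
\newcommand{\fc}[1]{\langle #1\rangle}

\title{\LARGE\bf Matched disturbance rejection for passive systems of relative degree one using only the energy and the passive output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing integral controllers for energy-shaping designs contain a copy of part of the plant dynamics. We construct a controller that needs no such copy. It measures only the stored energy and the passive output. For any positive gains, it globally rejects constant matched disturbances on every smooth, detectable passive system of relative degree one with a proper, positive definite storage function. Disturbances that are linear in unknown parameters, with a known smooth regressor, are rejected as well. Convergence is exponential under nondegeneracy and excitation conditions. We also show that, on a mechanical system with at least two degrees of freedom, every exponentially stabilising, time-invariant $C^1$ integral controller is destabilised by some change of the gyroscopic forces.
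\end{abstract}

\section{Introduction}

Energy-shaping methods, such as interconnection and damping assignment passivity-based control (IDA-PBC), turn a plant into a port-Hamiltonian (pH) system whose energy is smallest at the target \cite{Survey}. Stability then follows from the power balance alone, so it survives any change of the interconnection and damping that respects this balance. Regulation does not survive a constant disturbance at the input. One would like to remove the disturbance by integral action while keeping the insensitivity to the model.

Integrating the passive output requires no model, but it fails for mechanical systems, where it leaves a continuum of equilibria \cite{Romero13}. Working designs were obtained through changes of coordinates in \cite{DJ09,OR12,Romero13,Donaire17}. Ferguson, Donaire, Ortega and Middleton \cite{Source} then treated general underactuated mechanical systems, assuming only that the undisturbed loop is detectable and, for global results, that its energy is proper. They extended the design to a class of pH systems in \cite{New}, and replaced knowledge of the damping by an upper bound in \cite{Robust}. Estimators for dynamic disturbances are studied in \cite{Harandi}. The same loss of detectability occurs in adaptive control with weak Lyapunov functions, where it was addressed by a model-based estimator in \cite{POM02}.

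In this paper, we show that the model of the dynamics can be dispensed with. For constant disturbances, the controller is a PI law on the passive output with two additions. Its integral gain is raised when the energy exceeds its recent average, and it applies a probing signal whose amplitude adjusts itself and tends to zero. The results are as follows.
\begin{itemize}
\item One controller, with no tuning conditions, gives stability and global convergence for all smooth passive systems that are detectable, have relative degree one and have a proper, positive definite storage function (Proposition~\ref{main}). This includes the systems covered by the global result of \cite{Source}, now with unknown and possibly unbounded gyroscopic and damping terms.
\item The same holds for matched disturbances with a known smooth regressor, without persistent excitation. Convergence is exponential if the minimum of the energy is nondegenerate, the undisturbed damped loop is locally exponentially stable and the regressor is persistently exciting. The last condition is automatic for constant disturbances.
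\item For mechanical systems with two or more degrees of freedom, no time-invariant $C^1$ controller that is exponentially stabilising has this robustness, even if it measures the full state (Proposition~\ref{nogo}).
\end{itemize}

Several ingredients are borrowed. Coupling plant and controller through the controller's energy is the idea of \cite{Source}; here the coupling variable is the plant energy instead of the actuated momentum. Parameters were estimated from a Lyapunov equation in \cite{PP92} and from a power balance in \cite{ROB21}, in both cases with a parametric model of the dissipation. Probing a measured Lyapunov function is used in extremum seeking, where it yields semiglobal practical stability \cite{SK13}. Paying for an active input from a reservoir is the principle of energy tanks \cite{DS04}. Proposition~\ref{nogo} is in the spirit of the coupled stability criterion of \cite{CH88}.

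\noindent{\bf Notation.} Gradients are column vectors, $\partial y/\partial x$ is a Jacobian matrix and $|\cdot|$ is the Euclidean norm. The standard basis of $\mathbb{R}^m$ is $e_1,\dots,e_m$, and $\ii$ is the imaginary unit. Smooth means $C^\infty$. A function on an open set is \emph{proper} if its sublevel sets are compact.

\section{Problem Formulation}

We consider systems
\begin{equation}\label{plant}
\begin{split}
\dot x&=f(x)+g(x)(u-d),\qquad d=\Phi(t,x)\theta,\\
y&=g^\top(x)\nabla H(x),
\end{split}
\end{equation}
where $x$ belongs to an open set $\mathcal X\subset\mathbb{R}^N$, $u,y\in\mathbb{R}^m$, and $f,g,H$ are smooth. The constant $\theta\in\mathbb{R}^\ell$ is unknown. The regressor $\Phi$ is smooth, and it and each of its partial derivatives are bounded on $[0,\infty)\times\mathcal K$ for every compact $\mathcal K\subset\mathcal X$. Constant disturbances correspond to $\Phi=I_m$. Sinusoids of known frequencies and linearly parametrised matched model errors are also included.

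Define
\begin{equation}
D=-\nabla H^\top f,\qquad \Lambda=\frac{\partial y}{\partial x}\,g,
\end{equation}
so that $\dot H=y^\top(u-d)-D$. We assume:
\begin{itemize}
\item[A.1.] $D\ge0$, $H$ is proper, and $H(x)>H(x^\star)=0$ for all $x\ne x^\star$.
\item[A.2.] Every solution of $\dot x=f(x)$ along which $y\equiv0$ and $D\equiv0$ converges to $x^\star$.
\item[A.3.] $\Lambda(x)$ is nonsingular whenever $y(x)=0$.
\end{itemize}
Assumption A.1 implies $f(x^\star)=0$. Given A.1, LaSalle's principle shows that A.2 holds exactly when $u=-k_py$, $k_p>0$, makes $x^\star$ globally asymptotically stable for $d=0$. Assumption A.3 is the usual relative degree one condition \cite{BIW91}.

For a pH system, $f=(J-R)\nabla H$ with $J=-J^\top$ and $R\ge0$, so $D\ge0$. Our motivating case is a mechanical system under IDA-PBC,
\begin{equation}\label{mech}
\begin{split}
\dot q&=M^{-1}p,\\
\dot p&=-M_dM^{-1}\nabla_qH+(J_2-R_d)M_d^{-1}p+G(u-d),\\
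H&=\tfrac12p^\top M_d^{-1}p+V_d,\qquad y=G^\top M_d^{-1}p .
\end{split}
\end{equation}
Here $q$ lies in an open set $\mathcal Q\subset\mathbb{R}^n$, $M(q)>0$ and $M_d(q)>0$ are the physical and shaped mass matrices, $V_d(q)$ is the shaped potential, $G(q)$ has rank $m\ge1$, $J_2(q,p)$ is skew-symmetric and $R_d(q,p)\ge0$. The target is $x^\star=(q^\star,0)$.

The objective is a single controller, driven only by the current values of $H$, $y$ and $\Phi$, that ensures stability and $x(t)\to x^\star$ for every plant satisfying A.1--A.3, every $\theta$ and every initial state.

\begin{remark}
The output $y$ alone is not enough. For $\dot q=p$, $\dot p=-q+u-d$, $y=p$, the cases $(q(0),p(0),d)=(0,0,0)$ and $(-1,0,1)$ give the same output under every input, while their positions always differ by one.
\end{remark}

\section{Previous Work}

The controller of \cite{Source} for \eqref{mech} uses new momenta $(p_1,p_2)$, with $p_1=(G^\top G)^{-1}G^\top p$. Its energy is $\frac12(p_1-\zeta)^\top K_I(p_1-\zeta)$ and its state obeys
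\begin{equation}\label{old}
\dot\zeta=-R_{c_2}y-S_1^\top\nabla_qH+S_{32}\nabla_{p_2}H,
\end{equation}
where $R_{c_2}>0$ is a gain and $S_1,S_{32}$ are computed from $M$, $M_d$, $G$ and $J_2$. Thus $\zeta$ reproduces the forces acting on $p_1$, and the difference $p_1-\zeta$ reveals $d$. The variant in \cite{Robust} still requires the interconnection terms, together with a constant bound on the damping of the actuated states.

The next result shows that no differentiable, time-invariant redesign with exponential stability can remove the dependence on $J_2$.

\begin{proposition}\label{nogo}
Let $n\ge2$ and consider \eqref{mech} with a finite-dimensional $C^1$ controller
\begin{equation}
\dot\zeta=\Psi(q,p,\zeta),\qquad u=\beta(q,p,\zeta).
\end{equation}
Suppose that for $d=0$ the closed-loop has an equilibrium $z^\star=(q^\star,0,\zeta^\star)$ with Hurwitz Jacobian. Suppose also that, for every sufficiently small constant $d$, the solution starting at $z^\star$ satisfies $q(t)\to q^\star$. Then there is a constant $S=-S^\top$ such that, when $J_2$ is replaced by $J_2+S$ in the plant, the Jacobian at $z^\star$ has an eigenvalue with positive real part.
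\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The perturbation $S$ changes none of $H$, $y$, $D$ and $\Lambda$. The controller below escapes Proposition~\ref{nogo} because it is periodic in time and is not differentiable at the target.

\section{Integral Action from the Energy and the Passive Output}

We first give the controller and its dissipation inequality. We then show that the probing cannot die out while a disturbance remains uncompensated. Convergence follows from these two facts.

\subsection{Integral action control law}

Choose any $k_p,\alpha,\omega_0>0$ and $K_I=K_I^\top>0$. Choose numbers $c_j>0$ with
\begin{equation}\label{cj}
\sum_{j\ge1}c_j\le\frac25,\qquad 2^jc_j\to\infty,
\end{equation}
for instance $c_j=j2^{-j}/5$. The probing signal is the continuous periodic function
\begin{equation}\label{psi}
\psi(t)=\sum_{j\ge1}c_j\sin(\omega_jt)\,e_{[j]},\qquad\omega_j=2^j\omega_0,
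\end{equation}
where $[j]\in\{1,\dots,m\}$ is congruent to $j$ modulo $m$.

The controller has states $\hth\in\mathbb{R}^\ell$, $\eta\in\mathbb{R}$ and $T>0$. With
\begin{equation}
\begin{gathered}
\varepsilon=H-\eta,\qquad\rho=\sqrt{\varepsilon^2+T^2},\qquad\kappa=2+\varepsilon/\rho,\\
r=\sqrt{\alpha k_pT}\,\psi(t),\qquad P=\tfrac\alpha2\rho+\tfrac{k_p}4|y|^2,
\end{gathered}
\end{equation}
it is given by
\begin{subequations}\label{ctrl}
\begin{align}
u&=\Phi\hth-k_py+r,\\
\dot{\hth}&=-\kappa K_I\Phi^\top y,\\
\dot\eta&=\alpha\varepsilon,\\
\dot T&=-\alpha T+P.\label{tank}
\end{align}
\end{subequations}
The state $\eta$ is a moving average of the energy, and the gain $\kappa$ lies in $(1,3)$. We call $T$ the tank and write $\tth=\hth-\theta$.

\begin{proposition}\label{diss}
Suppose that $D\ge0$. Along the solutions of \eqref{plant}, \eqref{ctrl}, the function
\begin{equation}\label{W}
W=2H+\sqrt{(H-\eta)^2+T^2}+\tfrac12\tth^\top K_I^{-1}\tth
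\end{equation}
satisfies
\begin{equation}\label{Wdot}
\dot W\le-D-\tfrac{k_p}4|y|^2-\tfrac\alpha4\rho .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The power balance of the plant is
\begin{equation}\label{balance}
\dot\varepsilon+\alpha\varepsilon=\dot H=y^\top(\Phi\tth-k_py+r)-D .
\end{equation}
Together with \eqref{tank}, it gives
\begin{equation*}
\dot\rho=\frac\varepsilon\rho\dot H-\alpha\rho+\frac T\rho P .
\end{equation*}
The coefficient of $\dot H$ in $\dot W$ is therefore $\kappa$, and the terms containing $\tth$ cancel:
\begin{equation}\label{Wexact}
\dot W=\kappa\left(y^\top r-k_p|y|^2-D\right)-\alpha\rho+\frac T\rho P .
\end{equation}
By \eqref{cj}, $|r|^2\le\alpha k_p\rho/6$. Hence $y^\top r\le\frac{k_p}2|y|^2+\frac\alpha{12}\rho$. As $1<\kappa<3$, the first term of \eqref{Wexact} is at most $-D-\frac{k_p}2|y|^2+\frac\alpha4\rho$. The last term is at most $P$. Adding these bounds gives \eqref{Wdot}.
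\end{IEEEproof}

\begin{remark}
If $f=(J-R)\nabla H$, the closed-loop is itself a pH system, with Hamiltonian $W$ and inputs $r$ and $P$:
\begin{equation*}
\begin{split}
\dot x&=\kappa^{-1}(J-R-k_pgg^\top)\nabla_xW+g\Phi K_I\nabla_{\hth}W+gr,\\
\dot{\hth}&=-K_I\Phi^\top g^\top\nabla_xW,\\
\dot\eta&=-\alpha\rho\nabla_\eta W,\qquad\dot T=-\alpha\rho\nabla_TW+P .
\end{split}
\end{equation*}
\end{remark}

\subsection{Self-excitation}

Inequality \eqref{Wdot} does not exclude motions on which $y$, $D$ and $\rho$ tend to zero while $\Phi\tth$ does not. Informally, these are ruled out as follows. Probing with amplitude $a$ drains the tank at a rate of order $a^2$. An uncompensated disturbance makes the energy fluctuate at order $a$, and this fluctuation refills the tank. The difficulty is that the unknown plant may have an internal motion that cancels the response, as a vibration absorber does. The slow decay of the harmonics in \eqref{cj} prevents this.

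To make this precise, define functions of $(t,x,\tth)$ by
\begin{equation}
\begin{split}
F&=f+g(\Phi\tth-k_py),\\
\sigma&=\nabla H^\top F=y^\top(\Phi\tth-k_py)-D,
\end{split}
\end{equation}
and $\gamma=g^\top\nabla_x\sigma$. Explicitly,
\begin{equation}\label{gamma}
\gamma=\Lambda^\top\Phi\tth-g^\top\nabla D+\Big(\frac{\partial(\Phi\tth)}{\partial x}g-2k_p\Lambda\Big)^{\!\top}y .
\end{equation}

\begin{lemma}\label{key}
For all $B,L,\delta>0$ there is $T_0>0$, depending otherwise only on the dimensions and the controller parameters, with the following property. Take any plant \eqref{plant} with $D\ge0$ and a closed-loop solution on $I=[t_0,t_0+L]$. Suppose that along this solution $\tth$, $\eta$, the maps $f,g,H,\Phi$ and their partial derivatives of order at most six are bounded by $B$. If
\begin{equation}\label{nogrowth}
T(t_0+L)\le T(t_0)\le T_0,
\end{equation}
then $|y|$, $\rho$, $D$ and $|\gamma|$ are at most $\delta$ throughout $I$.
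\end{lemma}

\begin{IEEEproof}
Put $a=\sqrt{T(t_0)}$ and assume $a\le1$. Integrals are over $I$. The letter $C$ denotes positive constants that depend only on $B,L,\delta$, the dimensions and the controller parameters.

\emph{Step 1: bounds from the tank.} Since $P\ge0$, the function $e^{\alpha t}T$ is nondecreasing. By \eqref{nogrowth},
\begin{equation}\label{Tbound}
e^{-\alpha L}a^2\le T\le e^{\alpha L}a^2\quad\text{on }I .
\end{equation}
Integrating \eqref{tank} gives $\int P\le\alpha\int T$, so
\begin{equation}\label{L1}
\int\big(\rho+|y|^2+|\dot T|\big)\le Ca^2 .
\end{equation}
From \eqref{Tbound}, \eqref{L1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\sup_I|r|+\int|\dot{\tth}|+\int\Big|\frac d{dt}\sqrt T\Big|\le Ca .
\end{equation}
All closed-loop states have derivatives bounded by $C$. Hence $y,\rho,D,\gamma$ are Lipschitz functions of time with constant $C$. By \eqref{L1}, $y$ and $\rho$ tend to zero uniformly on $I$ as $a\to0$. Integrating \eqref{balance} and using $|\varepsilon|\le\rho$ then gives $\int D\to0$. Since $D\ge0$ is Lipschitz, it also tends to zero uniformly.

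It remains to treat $\gamma$. Suppose that $|\gamma|>\delta$ somewhere on $I$. Then some component $\gamma_l$ has constant sign and modulus at least $\delta/(2\sqrt m)$ on a subinterval of length $1/C$. Let $\chi\ge0$ be a smooth function with integral one, supported in the interior of this subinterval. We take it to be a translate of a fixed function, so its derivatives of order at most five are bounded by $C$. For small $a$ there is an index $j$ with $[j]=l$ such that $\omega=\omega_j$ satisfies
\begin{equation}\label{omega}
a^{-1/3}\le\omega\le2^ma^{-1/3}.
\end{equation}
Write $\fc h=\int h(t)e^{-\ii\omega t}dt$. We estimate $\fc{\chi\gamma^\top r}$ in two ways.

\emph{Step 2: an estimate from the plant.} Define functions of $(t,x,\tth)$ by
\begin{equation*}
\varphi_0=\chi\sigma,\qquad\varphi_{k+1}=\partial_t\varphi_k+F^\top\nabla_x\varphi_k .
\end{equation*}
They vanish for $t$ outside the support of $\chi$. Along the solution, $\varphi_5$ and the gradients of $\varphi_0,\dots,\varphi_4$ are bounded by $C$. Since $\dot x=F+gr$, integration by parts gives
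\begin{equation}\label{parts}
\ii\omega\fc{\varphi_k}=\fc{\varphi_{k+1}}+\fc{r^\top g^\top\nabla_x\varphi_k}+\fc{\dot{\tth}^\top\nabla_{\tth}\varphi_k}.
\end{equation}
For $k=1,\dots,4$, \eqref{small} and \eqref{parts} imply $\omega|\fc{\varphi_k}|\le|\fc{\varphi_{k+1}}|+Ca$. As $\omega\ge1$, it follows that
\begin{equation}\label{phi1}
|\fc{\varphi_1}|\le C(\omega^{-4}+a/\omega).
\end{equation}
For $k=0$, the second term on the right of \eqref{parts} is $\fc{\chi\gamma^\top r}$. The third is $\fc{\chi y^\top\Phi\dot{\tth}}$, whose modulus is at most $C\int|y|^2\le Ca^2$. For the left side, \eqref{balance} gives
\begin{equation*}
\sigma=\dot\varepsilon+\alpha\varepsilon-y^\top r .
\end{equation*}
Integrating the term $\chi\dot\varepsilon$ by parts and using \eqref{L1} and \eqref{small}, we find $|\fc{\varphi_0}|\le C\omega a^2$. Therefore
\begin{equation}\label{upper}
|\fc{\chi\gamma^\top r}|\le C(\omega^2a^2+\omega^{-4}+a/\omega)\le Ca/\omega,
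\end{equation}
where the last inequality uses \eqref{omega}.

\emph{Step 3: an estimate from the probing signal.} Let $h=\chi\sqrt{\alpha k_pT}\,\gamma$. It is $C^1$ with compact support, and $\int|\dot h|\le Ca$ by \eqref{Tbound} and \eqref{small}. Hence
\begin{equation}\label{osc}
\Big|\int h(t)e^{\ii\nu t}dt\Big|\le\frac{Ca}{|\nu|}\qquad(\nu\ne0).
\end{equation}
By \eqref{psi},
\begin{equation*}
\fc{\chi\gamma^\top r}=\sum_{k\ge1}\frac{c_k}{2\ii}\int h_{[k]}\big(e^{\ii(\omega_k-\omega)t}-e^{-\ii(\omega_k+\omega)t}\big)dt .
\end{equation*}
Apart from $\omega_j-\omega=0$, every frequency in this sum has modulus at least $\omega/2$. Since the $c_k$ are summable, \eqref{osc} yields
\begin{equation}\label{lower}
\Big|\fc{\chi\gamma^\top r}-\frac{c_j}{2\ii}\int h_l\Big|\le Ca/\omega .
\end{equation}
By \eqref{Tbound} and the choice of $\chi$, $|\int h_l|\ge a/C$. Comparing \eqref{upper} with \eqref{lower} gives $c_j\omega_j\le C$. By \eqref{cj}, this bounds $j$, and by \eqref{omega} it bounds $a$ away from zero. Thus $|\gamma|\le\delta$ on $I$ once $T_0$ is small enough.
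\end{IEEEproof}

\subsection{Stability}

The following is the main result. The target of the closed-loop is $(x,\hth,\eta,T)=(x^\star,\theta,0,0)$. It lies on the boundary of the region $T>0$, and stability refers to solutions starting in that region.

\begin{proposition}\label{main}
Let \eqref{plant} satisfy A.1--A.3 and apply the controller \eqref{ctrl}. For every $\theta$ and every initial condition with $T(0)>0$, the following hold.
\begin{enumerate}[(i)]
\item The solution exists for all $t\ge0$ and is bounded, and $x$ remains in a compact subset of $\mathcal X$. The target is uniformly stable.
\item $x\to x^\star$, $u-d\to0$, $\eta\to0$ and $T\to0$.
\item Suppose in addition that $\nabla^2H(x^\star)>0$, that the Jacobian of $f-k_pgy$ at $x^\star$ is Hurwitz, and that for some $L,c>0$ and all $t\ge0$,
\begin{equation}\label{PE}
\int_t^{t+L}\Phi^\top(\tau,x^\star)\Phi(\tau,x^\star)\,d\tau\ge cI_\ell .
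\end{equation}
Then there is $\lambda>0$, independent of $\theta$ and of the initial condition, such that
\begin{equation*}
|x-x^\star|^2+|\tth|^2+|\eta|+T\le C_0e^{-\lambda t},
\end{equation*}
where $C_0$ depends on the solution.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\emph{Claim (i).} For $T>0$, the closed-loop vector field is continuous in $t$ and smooth in the state. By \eqref{Wdot}, $W$ does not increase. By A.1, $x$ stays in a compact subset of $\mathcal X$, and $\hth,\eta,T$ are bounded. Also $T(t)\ge e^{-\alpha t}T(0)$, so the solution exists for all time. The function $W$ is time-invariant, continuous up to $T=0$ and positive definite about the target. This gives uniform stability.

\emph{Claim (ii).} By \eqref{Wdot}, $\rho$ is integrable on $[0,\infty)$. It is Lipschitz, so $\rho\to0$. Thus $\varepsilon$, $T$ and $r$ tend to zero. Since $|\dot\eta|\le\alpha\rho$, the state $\eta$ converges, and $H=\eta+\varepsilon$ has a limit $H_\infty$.

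Let $t_k$ maximise $T$ on $[k,\infty)$. Such a time exists because $T$ is positive and tends to zero. Then $T(t_k)\to0$, and $T(t_k+L)\le T(t_k)$ for every $L>0$. By Lemma~\ref{key}, $y$, $D$ and $\gamma$ tend to zero uniformly on $[t_k,t_k+L]$, for every fixed $L$.

The signals $x$ and $v=\Phi\tth$ are bounded and Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence of $(x,v)(t_k+\cdot)$ converges locally uniformly on $[0,\infty)$ to some $(\bar x,\bar v)$. Along $\bar x$ we have $y=0$, $D=0$ and $H=H_\infty$. Each $\bar x(t)$ minimises the nonnegative function $D$, so $\nabla D(\bar x)=0$. Passing to the limit in \eqref{gamma} gives $\Lambda^\top(\bar x)\bar v=0$, and A.3 gives $\bar v=0$.

Passing to the limit in the integral form of
\begin{equation}\label{xdot}
\dot x=f+g(v-k_py+r)
\end{equation}
now shows that $\dot{\bar x}=f(\bar x)$. By A.2, $\bar x\to x^\star$, so $H_\infty=0$. Hence $x\to x^\star$ and $\eta\to0$.

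Finally, the right side of \eqref{xdot} is uniformly continuous in time, so $\dot x\to0$ by Barbalat's lemma. Thus $g(x^\star)v\to0$. The matrix $g(x^\star)$ has full column rank by A.3, so $v\to0$ and $u-d\to0$.

\emph{Claim (iii).} Since $x\to x^\star$, $\Phi\tth\to0$ and $\dot{\tth}\to0$, condition \eqref{PE} gives $\tth\to0$. Hence $W\to0$. With $L$ as in \eqref{PE}, we claim that there is $\mu>0$ such that, for all solutions and times,
\begin{equation}\label{claim}
W(t)\le\mu,\ \ T(t)\le\mu W(t)\ \Longrightarrow\ T(t+L)>T(t).
\end{equation}

If not, there is a sequence of solutions and times $t_k$ with $R_k^2=W(t_k)\to0$, $T(t_k)/R_k^2\to0$ and $T(t_k+L)\le T(t_k)$. Rescale the $k$th solution by
\begin{equation*}
x_k=\frac{x-x^\star}{R_k},\quad\tth_k=\frac{\tth}{R_k},\quad\eta_k=\frac\eta{R_k^2},\quad T_k=\frac T{R_k^2}.
\end{equation*}
Direct substitution shows that this solves the closed-loop formed by the same controller and the plant
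\begin{gather*}
f_k(\xi)=\frac{f(x^\star+R_k\xi)}{R_k},\qquad H_k(\xi)=\frac{H(x^\star+R_k\xi)}{R_k^2},\\
g_k(\xi)=g(x^\star+R_k\xi),\qquad\Phi_k(t,\xi)=\Phi(t,x^\star+R_k\xi).
\end{gather*}
We mark all quantities of this loop by the index $k$. Put $A=\frac{\partial f}{\partial x}(x^\star)$, $g_\star=g(x^\star)$ and $Q=\nabla^2H(x^\star)$. On bounded sets, $f_k$, $g_k$ and $H_k$ converge with all derivatives to $A\xi$, $g_\star$ and $\frac12\xi^\top Q\xi$. Hence $\Lambda_k\to\Lambda(x^\star)$, and $D_k$ converges with its gradient to $\bar D(\xi)=-\xi^\top QA\xi\ge0$.

On $I_k=[t_k,t_k+L]$ we have $W_k\le W_k(t_k)=1$. By A.1 and $Q>0$, the rescaled states are bounded on $I_k$, uniformly in $k$. Lemma~\ref{key} therefore applies with a single $B$, and $y_k,\rho_k,D_k,\gamma_k$ tend to zero uniformly on $I_k$.

Pass to a subsequence along which $x_k(t_k+\cdot)\to\bar x$ uniformly on $[0,L]$. Then $g_\star^\top Q\bar x=0$ and $\bar D(\bar x)=0$, so $\nabla\bar D(\bar x)=0$. By \eqref{gamma} and A.3, $\Phi_k\tth_k\to0$ uniformly on $I_k$. As $\dot{\tth}_k\to0$ uniformly, \eqref{PE} gives $\tth_k(t_k)\to0$. Moreover, on $[0,L]$,
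\begin{equation*}
\dot{\bar x}=A\bar x=(A-k_pg_\star g_\star^\top Q)\bar x,
\end{equation*}
and $\bar x^\top Q\bar x$ is constant. Extend $\bar x$ to $[0,\infty)$ using the last matrix, which is Hurwitz. By analyticity $\bar x^\top Q\bar x$ remains constant, so $\bar x=0$. Every term of $W_k(t_k)$ thus tends to zero, contradicting $W_k(t_k)=1$. This proves \eqref{claim}.

Now fix a solution and a time $\tau_0$ with $W(\tau_0)\le\mu$. Put $\tau_i=\tau_0+iL$ and $\vartheta_i=T(\tau_i)/W(\tau_i)$. If $\vartheta_i\le\mu$ for all $i$, then \eqref{claim} makes $T(\tau_i)$ increasing, which contradicts $T\to0$. So $\vartheta_{i_0}>\mu$ for some $i_0$.

Recall that $W$ is nonincreasing and $e^{\alpha t}T$ is nondecreasing. If $\vartheta_i>\mu$, this gives $\vartheta_{i+1}\ge\mu e^{-\alpha L}$. If $\vartheta_i\le\mu$, then \eqref{claim} gives $\vartheta_{i+1}\ge\vartheta_i$. By induction, $\vartheta_i\ge\mu e^{-\alpha L}$ for $i\ge i_0$, and so
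\begin{equation*}
\rho(t)\ge T(t)\ge\mu e^{-2\alpha L}W(t),\qquad t\ge\tau_{i_0}.
\end{equation*}
From that time on, \eqref{Wdot} gives $\dot W\le-\lambda W$ with $\lambda=\alpha\mu e^{-2\alpha L}/4$. Since $Q>0$, the stated bound follows.
\end{IEEEproof}

\begin{corollary}\label{cor}
Consider \eqref{mech} with smooth data and $V_d$ proper on $\mathcal Q$. Suppose that every motion with $u=d=0$ and $y\equiv0$ converges to $(q^\star,0)$. Then \eqref{ctrl} with $\Phi=I_m$ ensures stability and $(q,p,\hth)\to(q^\star,0,d)$ for every constant $d$ and every initial condition with $T(0)>0$. No information on $J_2$ or $R_d$ is used.
\end{corollary}

\begin{IEEEproof}
Properness of $V_d$ implies that of $H$. Every minimiser of $V_d$ is a rest point with $y=0$, so $q^\star$ is the only one. Adding a constant to $H$ merely shifts $\eta$, so we may take $V_d(q^\star)=0$. Also $D=p^\top M_d^{-1}R_dM_d^{-1}p\ge0$ and $\Lambda=G^\top M_d^{-1}G>0$. Thus A.1--A.3 hold and Proposition~\ref{main} applies.
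\end{IEEEproof}

\section{Cart Pendulum Example}

We return to the example of \cite{Source}. We show that its detectability does not depend on $J_2$ and $R_d$, so that one controller serves all choices of these terms.

\subsection{Energy shaping}

Let $q_1\in(-\frac\pi2,\frac\pi2)$ be the angle of the pendulum from the upright position, let $q_2$ be the cart position, and write $c=\cos q_1$. After partial feedback linearisation, the design of \cite{Acosta} gives \eqref{mech} with $M=I_2$ and
\begin{gather*}
G=\begin{bmatrix}-bc\\1\end{bmatrix},\qquad
M_d=\begin{bmatrix}\frac{kb^2}3c^3&-\frac{kb}2c^2\\[2pt]-\frac{kb}2c^2&kc+m_0\end{bmatrix},\\
V_d=V_1(q_1)+\frac{k_z}2z^2,\qquad V_1=\frac{3a}{kb^2}\tan^2q_1,\\
z=q_2-q_2^\star+\frac3b\ln(\sec q_1+\tan q_1)+\frac{6m_0}{kb}\tan q_1 .
\end{gather*}
Here $a,b>0$ are physical constants and $k,m_0,k_z>0$ are gains. A constant force on the cart enters through $\Phi=1/(m_c+m_p\sin^2q_1)$, where $m_c$ and $m_p$ are the cart and pendulum masses. We allow $J_2=-J_2^\top$ and $R_d\ge0$ to be arbitrary smooth functions.

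\subsection{Integral action}

The potential $V_d$ is proper on $\mathcal Q=(-\frac\pi2,\frac\pi2)\times\mathbb{R}$ and vanishes only at $q^\star=(0,q_2^\star)$. So A.1 and A.3 hold. To check A.2, a direct computation gives
\begin{equation*}
M_d\nabla z=-\left(\tfrac k2c+2m_0\right)G,
\end{equation*}
and hence $\dot z=-(\frac k2c+2m_0)y$.

Consider an unforced motion with $y\equiv0$ and $D\equiv0$. Then $z$ and $H$ are constant. Consequently $\frac12m_r(q_1)\dot q_1^2+V_1(q_1)$ equals a constant $E$, for a smooth function $m_r>0$. Whenever $p=0$, the condition $\ddot z=0$ becomes $G^\top\nabla V_d=0$, that is,
\begin{equation}\label{turn}
bc\,V_1'(q_1)+k_zz\Big(2+\frac{6m_0}{kc}\Big)=0 .
\end{equation}
If $E>0$, then $p$ vanishes exactly at the two angles $\pm\bar q$ where $V_1=E$. At these angles $V_1'\ne0$ and $\nabla V_d\ne0$, so the motion reaches each in finite time and turns back. Thus \eqref{turn} holds at both. Its first term is odd in $q_1$ and its second is even, which forces $V_1'(\bar q)=0$, a contradiction. Hence $E=0$, so $q_1\equiv0$ and $p\equiv0$, and \eqref{turn} gives $z=0$. This proves A.2.

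The same argument applies to the linearisation, where the matrices are constant, $z$ is affine and $V_1$ is quadratic. By LaSalle's principle, the damped linearisation is Hurwitz. The Hessian of $H$ at the target is positive definite, and \eqref{PE} holds because $\Phi(t,x^\star)=1/m_c$.

By Proposition~\ref{main}, the controller \eqref{ctrl} brings the pendulum upright and the cart to $q_2^\star$ exponentially. This holds from every state in $\mathcal Q\times\mathbb{R}^2$, for every constant force, and for all $J_2$ and $R_d$. By Proposition~\ref{nogo}, with $\Phi$ absorbed into $G$, no time-invariant $C^1$ controller rejects the force with a Hurwitz linearisation for this whole family.

\section{Conclusions}

For smooth passive systems satisfying A.1--A.3, the energy and the passive output suffice for global rejection of constant matched disturbances. Together with the regressor, they suffice for linearly parametrised ones. No model of the interconnection or damping is needed, nor any bound on these terms or on the disturbance.

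The result has limits. The signals $H$ and $y$ must be available exactly, and for \eqref{mech} computing them requires $M_d$, $V_d$ and $G$. Measurement noise and dry friction were not considered, and the proof uses all harmonics of the probing signal. The unknown terms must also preserve $D\ge0$, which physical friction can violate when the kinetic energy is shaped \cite{GEvdS}.

\begin{thebibliography}{99}

\bibitem{Survey} R. Ortega and E. Garc\'ia-Canseco, ``Interconnection and damping assignment passivity-based control: A survey,'' \emph{Eur. J. Control}, vol. 10, no. 5, 2004.

\bibitem{Romero13} J. G. Romero, A. Donaire and R. Ortega, ``Robust energy shaping control of mechanical systems,'' \emph{Syst. Control Lett.}, vol. 62, no. 9, 2013.

\bibitem{DJ09} A. Donaire and S. Junco, ``On the addition of integral action to port-controlled Hamiltonian systems,'' \emph{Automatica}, vol. 45, no. 8, 2009.

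\bibitem{OR12} R. Ortega and J. G. Romero, ``Robust integral control of port-Hamiltonian systems: The case of non-passive outputs with unmatched disturbances,'' \emph{Syst. Control Lett.}, vol. 61, no. 1, 2012.

\bibitem{Donaire17} A. Donaire, J. G. Romero, R. Ortega, B. Siciliano and M. Crespo, ``Robust IDA-PBC for underactuated mechanical systems subject to matched disturbances,'' \emph{Int. J. Robust Nonlinear Control}, vol. 27, no. 6, 2017.

\bibitem{Source} J. Ferguson, A. Donaire, R. Ortega and R. H. Middleton, ``Matched disturbance rejection for energy-shaping controlled underactuated mechanical systems,'' arXiv:1708.09562, 2017.

\bibitem{New} J. Ferguson, A. Donaire, R. Ortega and R. H. Middleton, ``New results on disturbance rejection for energy-shaping controlled port-Hamiltonian systems,'' arXiv:1710.06070, 2017.

\bibitem{Robust} J. Ferguson, A. Donaire, R. Ortega and R. H. Middleton, ``Robust integral action of port-Hamiltonian systems,'' arXiv:1801.06279, 2018.

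\bibitem{Harandi} M. R. J. Harandi, ``Matched disturbance rejection for port-Hamiltonian systems with coupled dynamics,'' arXiv:2608.11490, 2026.

\bibitem{POM02} E. Panteley, R. Ortega and P. Moya, ``Overcoming the detectability obstacle in certainty equivalence adaptive control,'' \emph{Automatica}, vol. 38, no. 7, 2002.

\bibitem{PP92} J.-B. Pomet and L. Praly, ``Adaptive nonlinear regulation: Estimation from the Lyapunov equation,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 6, 1992.

\bibitem{ROB21} J. G. Romero, R. Ortega and A. Bobtsov, ``Parameter estimation and adaptive control of Euler--Lagrange systems using the power balance equation parameterization,'' arXiv:2106.08248, 2021.

\bibitem{SK13} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 5, 2013.

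\bibitem{DS04} V. Duindam and S. Stramigioli, ``Port-based asymptotic curve tracking for mechanical systems,'' \emph{Eur. J. Control}, vol. 10, no. 5, 2004.

\bibitem{CH88} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, no. 1, 1988.

\bibitem{BIW91} C. I. Byrnes, A. Isidori and J. C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 11, 1991.

\bibitem{Acosta} J. \'A. Acosta, R. Ortega, A. Astolfi and A. D. Mahindrakar, ``Interconnection and damping assignment passivity-based control of mechanical systems with underactuation degree one,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 12, 2005.

\bibitem{GEvdS} F. G\'omez-Estern and A. J. van der Schaft, ``Physical damping in IDA-PBC controlled underactuated mechanical systems,'' \emph{Eur. J. Control}, vol. 10, no. 5, 2004.

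\end{thebibliography}

\appendix

\textit{Proof of Proposition \ref{nogo}:}
Throughout, $M$, $M_d$ and $G$ are evaluated at $q^\star$. Let $A$ be the closed-loop Jacobian at $z^\star$. Let $C_q$ and $C_p$ select $q$ and $p$ from the state $(q,p,\zeta)$, and put $B=C_p^\top$. Define
\begin{equation*}
\begin{split}
Z(s)&=C_q(sI-A)^{-1}B,\\
Y(s)&=M_d^{-1}C_p(sI-A)^{-1}B .
\end{split}
\end{equation*}
Since $C_qB=0$ and $C_qA=M^{-1}C_p$,
\begin{equation}\label{YZ}
Y(s)=sM_d^{-1}MZ(s).
\end{equation}

For small $d$, the implicit function theorem gives an equilibrium $z^\star+A^{-1}BGd+o(|d|)$. Because $A$ is Hurwitz, this equilibrium attracts a neighbourhood of $z^\star$ that does not depend on $d$. By hypothesis its position is then $q^\star$, so $Z(0)G=0$.

Choose $E\in\mathbb{R}^{n\times2}$ of rank two whose first column is a column of $G$, and put $Y_E=E^\top YE$. By \eqref{YZ}, as $s\to0$ the first column of $Y_E$ is $O(s^2)$ and the second is $O(s)$. Thus $\det Y_E=O(s^3)$. This determinant is not identically zero, because $sY_E(s)\to E^\top M_d^{-1}E>0$ as $s\to\infty$.

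Let $S_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For small $s$ in the right half-plane, the two eigenvalues of $S_0Y_E(s)$ are given by Puiseux series, and their product is $\det Y_E$. One of them therefore has the form
\begin{equation*}
\lambda(s)=\lambda_0s^\nu(1+o(1)),\qquad\lambda_0\ne0,\quad\nu\ge3/2 .
\end{equation*}
Let $s$ run over the arc $|\arg s|\le2\pi/5$ of a sufficiently small circle about the origin. The argument of $\lambda(s)$ increases by $4\pi\nu/5+o(1)>\pi$. Hence $\lambda(s_0)$ is real and nonzero at some $s_0$ with positive real part.

Set $S=ES_0E^\top/\lambda(s_0)$, which is real and skew-symmetric. Replacing $J_2$ by $J_2+S$ preserves the equilibrium $z^\star$ and changes the Jacobian to $A+BSM_d^{-1}C_p$. The characteristic polynomial of this matrix is
\begin{equation*}
\det(sI-A)\,\det\!\Big(I_2-\frac{S_0Y_E(s)}{\lambda(s_0)}\Big),
\end{equation*}
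which vanishes at $s_0$. \hfill$\blacksquare$

\end{document}
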